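\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\ar}{\operatorname{ar}}

\begin{document}

\title{\bf The Complexity of Voter Control in Arbitrary Scoring Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The chair of an election may try to elect a favorite by adding or deleting voters. Lin classified these two problems for $k$-approval and $k$-veto, and later work extended the classification to pure families of scoring protocols.

We remove the assumption of purity. For unweighted voters and every polynomial-time computable family, however large its scores, we give an explicit condition under which each problem is NP-complete. The condition is also necessary, unless satisfiability can be decided in subexponential time at infinitely many input lengths. For adding voters, the known boundary persists. For deleting voters, exactly one shape of scoring vector behaves differently, and it gives new polynomial-time cases.

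We also separate the hard cases from one another. If the vectors of a family have arity $d\geq3$, a number that can be read off each vector, then elections with $m$ candidates and $n$ voters compress to $O(m^d\log n)$ bits. The exponent is optimal unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\end{abstract}

\section{\uppercase{Introduction}}

In a scoring election, every voter ranks the candidates, every position is worth some number of points, and the highest total wins. The outcome depends on who votes, so a chair who can admit or exclude voters has some power over it. Bartholdi, Tovey, and Trick~\cite{BTT92} asked how hard it is to use this power to elect a given candidate.

Suppose, for example, that three positions are worth $10$, $0$, and $-11$ points. Two voters report $p\succ x\succ y$, three report $x\succ y\succ p$, and one reports $y\succ p\succ x$. The scores of $p,x,y$ are $-13,19,-12$. If the chair deletes two of the voters who rank $p$ last, the scores become $9,-1,-12$, and $p$ wins. With a fixed number of candidates such a plan is easy to find. The interesting question concerns families of protocols, which have one scoring vector for each number of candidates.

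Lin~\cite{Lin11} studied the $k$-approval and $k$-veto families. Control by adding voters is NP-complete from $4$-approval and $3$-veto onward, control by deleting voters is NP-complete from $3$-approval and $4$-veto onward, and the smaller cases are in P. The weighted and priced cases left open there have since been settled~\cite{FHH15,FH23}. The most general results that we know for unweighted voters are the dichotomies of Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS14} for adding voters and of Hemaspaandra and Schnoor~\cite{HS16} for deleting voters. The two are mirror images of each other. Both assume that the family is \emph{pure}~\cite{BD10}, meaning that each vector arises from the previous one by inserting one entry.

Purity excludes families as simple as $(m,1,0,\ldots,0)$, as well as most of Lin's $f(m)$-approval families. It also matters in the proofs. When a pure family distinguishes only a few positions, their values are constants, and a reduction may use a number of voters that depends on them; see, for instance, the proof of Theorem~4.4 in~\cite{HS16}. Without purity, two values can be exponentially far apart, or their ratio can be exponentially close to one.

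We treat all polynomial-time computable families. Our reductions use a number of voters that is bounded independently of the scores, with one exception: deleting voters under $(a,0,\ldots,0,-e)$ when $e$ is slightly larger than $a$. We show that this exception is real. It contains families for which deleting voters is in P although the mirror problem is NP-complete, so the symmetry found in~\cite{HS16} depends on purity unless $\mathrm P=\mathrm{NP}$. Our main reduction also needs only linearly many candidates. This lets us attach an exact compression exponent to each hard case of unweighted voter control in Lin's tables.

Several ideas come from~\cite{HHS14,HS16}: the duality between adding and deleting, the choice of a reduction after inspecting the vector, the use of multidimensional matching, and thresholds that compare one large score with two small ones. Setting scores by cyclic shifts is a standard device, used there as well. The new work lies mainly in deleting voters, where the chair may also delete the votes that set up the scores.

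\section{Table of Results}

Adding a constant to a scoring vector $\alpha=(\alpha_1\geq\cdots\geq\alpha_m)$ does not affect the winners. We therefore normalize every vector so that $\alpha_{\lceil m/2\rceil}=0$.

\begin{definition}
Let $\alpha$ have $s$ positive and $t$ negative entries. Its \emph{arity} is
\[
\ar(\alpha)=\begin{cases}s+t&\text{if }s>0,\\ \max(t-1,0)&\text{if }s=0.\end{cases}
\]
The vector is \emph{easy} if its arity is at most one, or if its arity is two and all its nonzero entries have the same absolute value. Otherwise it is \emph{hard}. It is \emph{exceptional} if it equals $(a,0,\ldots,0,-e)$ with $0<a<e$, and its \emph{delay} is then $h(\alpha)=\lceil a/(e-a)\rceil$. All other vectors have delay $1$. The \emph{dual} $\alpha^*$ is the normalization of $(-\alpha_m,\ldots,-\alpha_1)$.
\end{definition}

Fix a family $(\alpha^m)$ and one of the two problems. For deleting voters, put $\beta^m=\alpha^m$ and $h_m=h(\alpha^m)$. For adding voters, put $\beta^m=(\alpha^m)^*$ and $h_m=1$. Call $m$ a \emph{hard length} if $\beta^m$ is hard. The hard lengths are \emph{dense} if there is a constant $c$ such that, for every integer $r\geq2$, some hard length $m$ satisfies $r\leq m\leq r^c$ and $h_m\leq r^c$.

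Only our converse statements use the following hypothesis.
\begin{description}
\item[(S)] There is an $\varepsilon>0$ such that every algorithm for SAT takes more than $2^{N^\varepsilon}$ steps on some input of each sufficiently large length $N$.
\end{description}

\begin{theorem}\label{thm:main}
Consider constructive control by adding, or by deleting, unweighted voters under any polynomial-time computable family of scoring protocols.
\begin{enumerate}
\item The problem is in P if there are finitely many hard lengths. More generally, it is in P if all but finitely many hard lengths have $h_m\geq2^{m^3}$.
\item It is NP-complete if the hard lengths are dense.
\item Assume (S). If the hard lengths are not dense, the problem is not NP-hard. If $h_m\leq2^{m^{o(1)}}$ along an infinite set of hard lengths, the problem is not in P.
\end{enumerate}
\end{theorem}

A \emph{compression} is a polynomial-time many-one reduction to an arbitrary language. Its size is the number of bits that it outputs. Throughout, $m$ is the number of candidates and $n\geq2$ is the total number of voters.

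\begin{theorem}\label{thm:compress}
In the same setting, let $d\geq3$. If $\ar(\beta^m)\leq d$ for all large $m$, the problem has a compression of size $O(m^d\log n)$. If $\ar(\beta^m)\geq d$ for all large $m$, it has no compression of size $m^{d-\varepsilon}(\log n)^{O(1)}$ for any $\varepsilon>0$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\end{theorem}

The first table applies Theorem~\ref{thm:main} to some families that are not pure. Here ``intermediate'' means neither in P nor NP-hard, assuming (S). Bold entries are proved in this paper.

\begin{center}
\begin{tabular}{l||c|c|}
& Adding Voters & Deleting Voters\\ \hline\hline
$(m,1,0,\ldots,0)$ & \textbf{P} & \textbf{NPC}\\ \hline
$(2^m,0,\ldots,0,-1)$ & \textbf{NPC} & \textbf{NPC}\\ \hline
$(H,0,\ldots,0,-H-1)$, $H=m$ & \textbf{NPC} & \textbf{NPC}\\ \hline
$(H,0,\ldots,0,-H-1)$, $H=2^{\lceil\log m\rceil^2}$ & \textbf{NPC} & \textbf{intermediate}\\ \hline
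$(H,0,\ldots,0,-H-1)$, $H=2^{m^3}$ & \textbf{NPC} & \textbf{P}\\ \hline
$(H+1,0,\ldots,0,-H)$, $H=2^{m^3}$ & \textbf{NPC} & \textbf{NPC}\\ \hline
\end{tabular}
\end{center}

The second table gives $\ar(\beta^m)$ for Lin's families, for large $m$ and $0<f(m)<m$. Lin's NP-complete cases are exactly those with arity at least three. Theorem~\ref{thm:compress} identifies the arity as their compression exponent.

\begin{center}
\begin{tabular}{l||c|c|c|}
& $k$-approval & $k$-veto & $f(m)$-approval\\ \hline\hline
Adding Voters & $k-1$ & $k$ & $\min(f(m)-1,\ m-f(m))$\\ \hline
Deleting Voters & $k$ & $k-1$ & $\min(f(m),\ m-f(m)-1)$\\ \hline
\end{tabular}
\end{center}

\section{\uppercase{Preliminaries}}

\subsection{Definition of Elections}

An election consists of a set of $m$ candidates and a list of votes, each a linear order of the candidates. Votes are listed individually. Under $\alpha$, a vote gives $\alpha_i$ points to the candidate in position $i$, and all candidates of maximum score win. A family has one nonincreasing integer vector $\alpha^m$ for each $m$. We assume that $\alpha^m$, written in binary, can be computed in time polynomial in $m$.

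Given a distinguished candidate $p$, the \emph{lead} of a candidate is its score minus that of $p$. Thus $p$ wins exactly when no lead is positive.

\subsection{Problems of Interest}

\begin{description}
\item[Name:] \emph{Control by Adding Voters}~\cite{BTT92}
\item[Instance:] An election, a list of further votes, a candidate $p$, and a quota $q$.
\item[Question:] Can $p$ be made a winner by adding at most $q$ of the further votes?
\end{description}

\begin{description}
\item[Name:] \emph{Control by Deleting Voters}~\cite{BTT92}
\item[Instance:] An election, a candidate $p$, and a quota $q$.
\item[Question:] Can $p$ be made a winner by deleting at most $q$ votes?
\end{description}

We also use a variant of the second problem in which some votes are \emph{protected} and may not be deleted. No votes are protected unless we say so. The following duality is from~\cite{HS16}. We include the proof to show that the vector may be part of the input.

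\begin{theorem}\label{thm:dual}
Deleting voters under $\alpha$, with or without protected votes, reduces in polynomial time to adding voters under $\alpha^*$, with the same candidates.
\end{theorem}
\begin{proof}
The reverse of a vote, scored by $\alpha^*$, changes each lead by the opposite of the amount that the vote does under $\alpha$. The $m$ cyclic shifts of any vote together change no lead. For each original vote, put the $m-1$ nontrivial cyclic shifts of its reverse into the new election. This reproduces the original leads. Offer the reverses of the unprotected votes for addition, and keep the quota.
\end{proof}

\subsection{Some Important NP-Complete Problems}

\begin{description}
\item[Name:] \emph{$d$-Dimensional Matching}
\item[Instance:] Disjoint sets $X_1,\ldots,X_d$ of $\nu$ vertices each, and edges $E\subseteq X_1\times\cdots\times X_d$.
\item[Question:] Is there a set of edges that contains every vertex exactly once?
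\end{description}

This problem is NP-complete for $d\geq3$~\cite{GJ79}, and we may assume that every vertex lies in an edge. We also use Vertex Cover and Independent Set in cubic graphs~\cite{GJ79}, and SAT restricted to formulas in which every literal occurs in at most two clauses~\cite{Tov84}. NP-hardness always refers to many-one reductions.

\section{Control in Polynomial Time}

We begin with a bound that is polynomial whenever the number of candidates is fixed.

\begin{theorem}\label{thm:few}
Both problems can be solved in time $(n+1)^{m^2}$ times a polynomial.
\end{theorem}
\begin{proof}
The scores depend only on how often each candidate occupies each position. Scan the votes that may be added or deleted, and maintain the set of count matrices that can be reached. There are at most $(n+1)^{m^2}$ of them, and each also determines the number of votes chosen.
\end{proof}

\begin{theorem}\label{thm:easy}
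The instances in which $\beta^m$ is easy can be solved in polynomial time.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:dual}, it suffices to consider adding voters under the dual of an easy vector. Up to shifting and scaling, this dual is $1$-veto, $2$-veto, $3$-approval, $(1,0,\ldots,0,-1)$, or $(a,b,0,\ldots,0)$ with $a\geq b\geq0$. Adding voters is in P for each of the first four~\cite{Lin11,HHS14}.

The last case is treated in~\cite{HHS14} for constants $a,b$, and the following procedure works for all values. Only votes with $p$ first or second can help. Try every possibility for the numbers $i$ and $j$ of added votes of these two kinds, with $i+j\leq q$. This fixes the score of $p$. Each such vote gives points to at most one other candidate $c$, so we can list the pairs $(i_c,j_c)$ that are available for $c$ and keep $c$ from beating $p$. A dynamic program over the candidates decides whether one pair per candidate can sum to $(i,j)$.
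\end{proof}

For a vector $(a,0,\ldots,0,-e)$, we view a vote with $u$ first and $v$ last as an arc $u\to v$. If the vector is exceptional and has delay $h$, then for integers $y$,
\begin{equation}\label{eq:delay}
\lfloor ye/a\rfloor=y\quad(0\leq y<h),\qquad
\lfloor ye/a\rfloor\geq h+1\quad(y\geq h).
\end{equation}

\begin{theorem}\label{thm:exceptional}
Under an exceptional vector of delay $h$, deleting voters can be solved in polynomial time when $n<h$, and also when $n\geq2^{m^3}$.
\end{theorem}
\begin{proof}
Call a vote that ranks $p$ last a \emph{veto of $p$}. Deleting one lowers every other candidate's lead by at least $e$. Restoring a deleted vote of any other kind raises each lead by at most $a<e$. By exchanging votes, we may thus assume that the chair deletes as many vetoes of $p$ as the quota allows.

Suppose that there are at least $q$ such vetoes. A candidate $c\neq p$ of lead $\lambda$ then needs $\max(0,\lceil(\lambda-qe)/a\rceil)$ of the deleted votes to be arcs $c\to p$. We check that these arcs exist and that the requirements sum to at most $q$.

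Otherwise, delete all vetoes of $p$ and reduce the quota accordingly. Consider any sublist of the remaining votes, and let $F$ be the outdegree of $p$ in it. A candidate of outdegree $x$ and indegree $y$ does not beat $p$ exactly when $x-F\leq\lfloor ye/a\rfloor$. If $n<h$, then by~\eqref{eq:delay} this says $x-F\leq y$. That is the condition under $(1,0,\ldots,0,-1)$, so Theorem~\ref{thm:easy} applies.

For the second claim, write an integer linear program with one variable for the number of deleted copies of each arc. An integer program with $v$ variables can be decided in time $v^{O(v)}$ times a polynomial~\cite{Kan87}. Here $v\leq m^2$, and $2^{O(m^2\log m)}$ is polynomial in $n$ when $n\geq2^{m^3}$.
\end{proof}

\section{Deleting Voters When the Arity Is at Least Three}

From now on, our reductions receive the vector as part of their input and must use exactly as many candidates as it has entries. Candidates without another role are \emph{dummies}.

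\begin{definition}
A class of vectors is \emph{uniformly resistant} if there are a polynomial $R$ and a polynomial-time algorithm with the following property. Given a formula $\varphi$ and a vector in the class of length at least $R(|\varphi|)$, the algorithm outputs an instance of deleting voters under that vector which is positive exactly when $\varphi$ is satisfiable.
\end{definition}

To establish this property, we may of course start from any NP-complete problem.

\begin{theorem}\label{thm:wide}
For each $d\geq3$ there are a constant $C_d$ and a polynomial-time algorithm as follows. Given an instance of $d$-Dimensional Matching and a vector $\alpha$ of arity at least $d$ and length $m\geq C_d\nu$, it outputs an equivalent instance of deleting voters under $\alpha$. In particular, the vectors of arity at least three are uniformly resistant.
\end{theorem}
\begin{proof}
The vertices will be candidates. We distinguish two cases, according to whether there is room for a guard candidate.

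\medskip\noindent\textbf{Case 1: $s=0$ or $s+t\geq d+2$.}
There are $d$ positions $i_1,\ldots,i_d$ in $\{2,\ldots,m-1\}$ with nonzero values. Give each vertex $v\in X_j$ its own \emph{home} position $i(v)$, distinct from these positions and from $1$ and $m$. Choose it so that $\alpha_{i(v)}\leq0$ if $\alpha_{i_j}>0$, and $\alpha_{i(v)}\geq0$ otherwise. At least $m/2$ positions meet each sign condition, so $m\geq2(d\nu+d+2)$ suffices.

Introduce a guard $g$. For each edge, create an \emph{edge vote} with $g$ first, $p$ last, the edge's vertex from $X_j$ in position $i_j$ for every $j$, and all other vertices at home. Dummies fill the remaining positions.

Put $\Delta=\alpha_1-\alpha_m$, and call a vote \emph{critical} if it gives $g$ exactly $\Delta$ more points than $p$. We will add only noncritical votes, in such a way that $g$ has lead $\nu\Delta$, no dummy has a positive lead, and each $v\in X_j$ has lead
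\[
\lambda(v)=(\alpha_{i_j}-\alpha_m)+(\nu-1)(\alpha_{i(v)}-\alpha_m)\geq0.
\]

Suppose that this has been done, and set the quota to $\nu$. To catch $g$, the chair must delete exactly $\nu$ edge votes. These deletions raise no lead. If $v\in X_j$ lies in $x_v$ of the corresponding edges, its final lead is
\[
(1-x_v)(\alpha_{i_j}-\alpha_{i(v)}).
\]
The second factor is nonzero and has the same sign throughout $X_j$, while $\sum_{v\in X_j}(1-x_v)=0$. So $p$ wins exactly when every $x_v$ is $1$, as required.

To set the leads, we first build a block of noncritical votes that changes no lead. Take the $m$ cyclic shifts of an order beginning $g\succ p\succ c$, for some third candidate $c$. A shift is critical only if it has $g$ in a position $k<m$ with $\alpha_k-\alpha_{k+1}=\Delta$. In that event the vector is equivalent to $k$-approval, and its arity forces $2\leq k\leq m-2$. We then exchange $g$ and $c$ in this shift and in the shift with $p$ first. The two changes cancel, and neither vote is critical afterward.

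Now fix positions $i\neq j$ and distinct candidates $u,z\notin\{p,g\}$. At most six votes of the block have $p$ or $g$ in position $i$ or $j$. After renaming the other candidates, some vote therefore has $z$ in position $i$ and $u$ in position $j$. Exchanging them gives a noncritical block whose only effect on the leads is to move $\alpha_i-\alpha_j$ from $z$ to $u$.

Starting from the edge votes, add $|E|-\nu$ votes with $p$ first and $g$ last. The lead of $g$ is now $\nu\Delta$, and every lead is at most $|E|\Delta$. Next consider the $2(m-2)$ votes that begin with $p$ and $g$, in either order, and continue with a cyclic shift of the other candidates. They are noncritical and preserve the lead of $g$. They lower the lead of each remaining candidate by
\[
\sum_{i\geq3}(\alpha_1+\alpha_2-2\alpha_i)\geq\Delta.
\]
After adding $|E|$ copies of them, only $g$ has a positive lead. For each vertex $v$, the amount still needed to reach $\lambda(v)$ is nonnegative, and it is explicitly a sum of polynomially many differences $\alpha_i-\alpha_j$. Move each of these differences to $v$ from one fixed dummy. The lead of that dummy does not increase overall.

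\medskip\noindent\textbf{Case 2: $s>0$ and $s+t\in\{d,d+1\}$.}
If $s+t=d+1$, append a copy of the last part, extend each edge by the copy of its last vertex, and increase $d$ by one. So we may assume that there are exactly $d$ nonzero positions. We call them \emph{slots}, and write their values as $a=\gamma_1\geq\gamma_2\geq\cdots\geq\gamma_d$, with $a>0$.

For each $x\in X_1$, add to $E$ an edge consisting of $x$ and a new private vertex in every other part. The parts other than $X_1$ now have $2\nu$ vertices. The original instance is positive exactly when some set of edges contains each vertex of $X_1$ twice and every other vertex once. This set will correspond to the edge votes that the chair \emph{keeps}.

The edge vote of an edge puts its vertex from $X_j$ in slot $j$, for every $j$. A \emph{gift} to a candidate in slot $j$ is a vote with that candidate in slot $j$ and fresh dummies in the other slots. Call a slot $j\geq2$
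\begin{itemize}
\item \emph{full} if $\gamma_j=a$;
\item \emph{mild} if $0<\gamma_j<a$ or $-a/d\leq\gamma_j<0$;
\item \emph{heavy} if $\gamma_j<-a/d$.
\end{itemize}
The negative mild values have total absolute value less than $a$. Add the following gifts.
\begin{center}
\begin{tabular}{l|c|l}
Recipient & In slot $1$ & Other gifts\\ \hline
$p$ & $2$ & one in each mild slot\\
$x\in X_1$ & $0$ & one in each mild slot\\
$v\in X_j$, $j$ full &$1$ & one in each mild slot\\
$v\in X_j$, $j$ mild &$2$ & one in each mild slot except $j$\\
$v\in X_j$, $j$ heavy &$3$ & one in each mild slot, and $\lceil a/|\gamma_j|\rceil-1$ in slot $j$
\end{tabular}
\end{center}
Each recipient gets at most $2d+1$ gifts, so $O(d^3\nu)$ candidates suffice. Set the quota to $|E|-2\nu$.

The score of $p$ is $2a+\sum_{j\text{ mild}}\gamma_j>a$, and no dummy scores more than $a$. If all gifts are kept, then by the table $p$ wins exactly when the kept edges contain
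\begin{itemize}
\item each vertex of $X_1$ at most twice,
\item each vertex of $X_j$ at most once, for $j\geq2$ with $\gamma_j>0$, and
\item each vertex of $X_j$ at least once, for $j$ with $\gamma_j<0$.
\end{itemize}
A matching therefore gives a successful control action.

Conversely, consider a successful action. A vertex $x\in X_1$ starts with lead $(\deg x-2)a$. Deleting all negative gifts to $p$ lowers this by less than $a$. The only other deletions that lower it are those of votes giving $x$ positive points, and each lowers it by at most $a$. Hence at least $\deg x-2$ such votes are deleted. These sets of votes are disjoint for different $x$, and $\sum_{x\in X_1}(\deg x-2)$ is the entire quota.

It follows that no gift to $p$ is deleted, and that each deleted vote gives a full $a$ points to a vertex of $X_1$. So only edge votes are deleted, and exactly $2\nu$ are kept. By counting, the three conditions above all hold with equality, and we obtain a matching.
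\end{proof}

\section{Deleting Voters When the Arity Is Two}

A hard vector of arity two has $(s,t)=(2,0)$, $(0,3)$, or $(1,1)$. We handle the first two shapes through a problem on directed graphs. Two arcs \emph{conflict} if they share a node that is the tail of at least one of them.

\begin{description}
\item[Name:] \emph{Conflict-Free Arcs}
\item[Instance:] A directed graph with arc set $A$, in which each node has (outdegree, indegree) equal to $(1,1)$, $(1,2)$, or $(2,0)$, and an integer $0\leq\kappa\leq|A|-2$.
\item[Question:] Are there $\kappa$ arcs of which no two conflict?
\end{description}

\begin{theorem}
Conflict-Free Arcs is NP-complete.
\end{theorem}
\begin{proof}
Membership is clear. Let $G$ be a cubic graph with $w$ vertices, in which we seek an independent set of size $\kappa_0\leq w$. By Hall's theorem, we can assign to the vertices $u$ distinct incident edges $f_u$. Create nodes $u^+,u^-$ for each vertex $u$, and a node $f$ for each edge. For each $u$, create the arcs $u^+\to u^-$ and $u^-\to f_u$, and an arc $f\to u^+$ for each of the other two edges $f$ at $u$.

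The degrees are as required. The graph of conflicts between arcs is $G$ with every edge subdivided twice. Subdividing an edge twice raises the independence number by exactly one~\cite{Pol74}. So we may take $\kappa=\kappa_0+3w/2$, which is at most $4w-2=|A|-2$.
\end{proof}

Let $a>b>0$, and let each chosen arc place a \emph{load} of $a$ on its tail and $b$ on its head. Put $T=\max(a,2b)$. Since $T<a+b<2a$ and indegrees are at most two, the chosen arcs have no conflict at a node exactly when its load is at most $T$.

\begin{theorem}\label{thm:top}
The vectors $(a,b,0,\ldots,0)$ with $a>b>0$ are uniformly resistant.
\end{theorem}
\begin{proof}
For each arc, create a vote with its tail first and its head second. Give $p$ the score $T$, using one first place or two second places, with a fresh dummy in the other scoring position of each such vote. Set the quota to $|A|-\kappa$.

Keeping $\kappa$ conflict-free arcs and deleting the rest makes $p$ win. Conversely, $p$ never scores more than $T$. After a successful action, the remaining arcs are therefore conflict-free, and there are at least $\kappa$ of them.
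\end{proof}

\begin{theorem}\label{thm:bottom}
The vectors $(0,\ldots,0,-c_1,-c_2,-c_3)$ with $0<c_1\leq c_2\leq c_3$ and $c_1<c_3$ are uniformly resistant.
\end{theorem}
\begin{proof}
We speak of penalties, which are negated scores, and name the last three positions $a,b,\pi$ after their penalties. Put $b=c_1$. If $c_1<c_2$, put $(a,\pi)=(c_2,c_3)$, and otherwise put $(a,\pi)=(c_3,c_2)$. Then $a>b$, and one of the following holds:
\[
\text{(i) } a-b<\pi;\qquad\qquad\text{(ii) }\pi=b\text{ and }a\geq2b.
\]
Dummies occupy every penalized position that we do not specify.

For each arc, create a vote with its tail in position $a$, its head in position $b$, and $p$ in position $\pi$. Add $|A|-\kappa$ votes with a guard $g$ in position $\pi$. In case (i), also add two votes with $p,g$ in positions $a,b$ and two with $p,g$ in positions $b,a$. Set the quota to $\kappa$. All further votes will leave $p$ and $g$ unpenalized.

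The guard has lead $\kappa\pi$. Deleting an arc vote lowers this by $\pi$, and any other deletion lowers it by less. So the chair must delete exactly $\kappa$ arc votes. Both $p$ and $g$ then have penalty
\[
P=(|A|-\kappa)\pi+2a+2b\quad\text{in case (i)},\qquad
P=(|A|-\kappa)b\quad\text{in case (ii)}.
\]

In case (i), add votes that bring the initial penalty of each node to $P+T$. This takes polynomially many votes, since the node has so far occupied each of the positions $a$ and $b$ at most twice. The node does not beat $p$ exactly when the load of its deleted arcs is at most $T$.

In case (ii) we have $T=a$. A node of outdegree one can again be brought to $P+T$, by votes placing it in position $b$, because $|A|-\kappa\geq2$. A node of outdegree two is brought in the same way to $P+2a-b$. It does not beat $p$ exactly when at most one of its two arcs is deleted.

Finally, add votes penalizing only dummies until each dummy has penalty at least $P$. In both cases, $p$ wins exactly when the $\kappa$ deleted arcs are conflict-free.
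\end{proof}

It remains to consider $(a,0,\ldots,0,-e)$, where we again write votes as arcs. Each construction has a \emph{sink}, a candidate with no outgoing arcs.

\begin{theorem}\label{thm:large}
The vectors $(a,0,\ldots,0,-e)$ with $a>e>0$ are uniformly resistant.
\end{theorem}
\begin{proof}
Let $G$ be a cubic graph with $w$ vertices and edge set $E$, in which we seek a vertex cover of size at most $\kappa\leq w$. Put $M=2w+1$.

\medskip\noindent\textbf{Case 1: $a\geq3Me$.}
Create a candidate for each vertex and each edge. Each edge has $M$ arcs to each of its endpoints. Each vertex, and also $p$, has $M+1$ arcs to the sink. Three dummies have $M$ arcs each to $p$. Thus $p$ and the vertices all score $B=(M+1)a-3Me\geq Ma$. Set the quota to $M|E|+\kappa$.

Given a cover, delete the $M$ arcs from each edge to one endpoint in the cover, and one outgoing arc of each vertex in the cover. Then $p$ wins.

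Conversely, $p$ never scores more than $(M+1)a$, so each edge must lose at least $M-1$ arcs. This leaves at most $|E|+\kappa<3M$ deletions. Hence $p$ keeps an incoming arc and scores less than $(M+1)a$, and each edge in fact loses at least $M$ arcs. At most $\kappa$ other arcs are deleted, so $p$ scores at most $B+\kappa e$. Every edge has an endpoint that loses at least $M/2>\kappa$ incoming arcs, and this endpoint must lose an outgoing arc. The vertices that do so form a cover of size at most $\kappa$.

\medskip\noindent\textbf{Case 2: $a<3Me$.}
Put $i=\lceil a/e\rceil$, so that $2\leq i\leq3M$. Give $p$ one arc to the sink, and create a node for each edge.

For each vertex $u$, with edges $f_1,f_2,f_3$, create nodes $u',u''$ and two chains of $M$ nodes each. Each chain node has two parallel arcs to the next node, and the last has two arcs to the sink. Add the arcs $f_1\to u'$, $f_2\to u'$, $f_3\to u''$, and $u'\to u''$. Add one arc from $u'$ to the start of the first chain, and two arcs from $u''$ to the start of the second.

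Every node now has outdegree two and indegree at most two. Bring every node other than the edge nodes to indegree exactly $i$, using a fresh dummy as the tail of each new arc. Set the quota to $|E|+\kappa(M+2)$. Note that
\[
2a-ie\leq a<2a-(i-1)e.
\]

Given a cover, delete one arc from each edge node toward an endpoint in the cover. For each $u$ in the cover, delete a path from $u'$ through $u''$ and the second chain to the sink. Every node then scores at most $a$, so $p$ wins.

Conversely, $p$ never scores more than $a$. So each edge node loses an outgoing arc, and so does each node that loses an incoming arc. Following deleted arcs from any edge node, we pass through an entire chain of one of its endpoints. The number of such chains is at most $\kappa(M+2)/M<\kappa+1$. Their vertices form the desired cover.
\end{proof}

\begin{theorem}\label{thm:delay}
The exceptional vectors satisfy the definition of uniform resistance after either of the following changes:
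\begin{enumerate}
\item the running time may also depend polynomially on the delay $h$; or
\item the output may contain protected votes.
\end{enumerate}
The polynomial $R$ does not depend on $h$.
\end{theorem}
\begin{proof}
Take a formula with $\nu$ variables in which each literal occurs in at most two clauses. Create a node for each variable, each literal, and each clause. Every literal has two \emph{free arcs}: one to each clause containing it, and the rest to the sink. The quota is $3\nu$.

For the first claim, put $F=2h-1$ and give $p$ exactly $F$ arcs to the sink. Deleting these arcs never helps. So a node of outdegree $x$ and indegree $y$ does not beat $p$ exactly when $x\leq F+\lfloor ye/a\rfloor$. Add the following arcs.
\begin{itemize}
\item Each variable has $h$ arcs to each of its two literals, and so has outdegree $F+1$.
\item Each literal has $h-1$, $h-1$, and $h$ arcs to three private \emph{keeper} nodes. With its free arcs, it has outdegree $F+h+1$.
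\item Each keeper and each clause has $F+h$ arcs to the sink.
\item Each keeper of indegree $h-1$ receives one more arc from a private dummy. Each clause receives $h-1$ arcs from a private dummy.
\end{itemize}
No dummy has outdegree above $F$.

Every variable must lose an arc. By~\eqref{eq:delay}, a literal that keeps all its incoming arcs does not beat $p$. A literal that loses any must lose at least two outgoing arcs, and two suffice if it loses only one incoming arc. These deletions exhaust the quota. Hence each variable loses exactly one arc, and we call the literal at its head false.

Keepers and clauses retain all their outgoing arcs, so by~\eqref{eq:delay} the requirement on each is to have indegree at least $h$. For the keepers, this says that the false literals lose precisely their free arcs. For the clauses, it then says that each contains a true literal. Control is thus possible exactly when the formula is satisfiable. There are $O(|\varphi|)$ candidates in use and $O(h|\varphi|)$ votes.

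For the second claim, the unprotected votes are the free arcs and one arc from each variable to each of its literals. We use protected votes to give each variable lead $a$, each literal lead $\min(0,2a-e)$, and each clause with $\delta$ literals lead $-(\delta-1)e$. All remaining candidates other than $p$ get lead at most $-2\nu e$.

To do this, observe that the cyclic shifts of a suitable order, with one exchange in one of them, move $a$ or $e$ points between any two chosen candidates and otherwise treat all candidates equally. First set the leads of the nodes by such moves to and from one dummy. Then repeatedly move $e$ points from that dummy to $p$ and to every node. Polynomially many votes suffice.

Each variable must again lose an arc. A literal that loses its incoming arc has lead $\min(e,2a)\in(a,2a]$, so it must lose both free arcs, and this is enough. Each clause must keep an incoming free arc. Once more, control is possible exactly when the formula is satisfiable.
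\end{proof}

\section{Classifying All Families}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both problems are in NP.

For part 1, use Theorem~\ref{thm:easy} at easy lengths. At a hard length with $h_m\geq2^{m^3}$, the problem is that of deleting voters under an exceptional vector, and one of the two cases of Theorem~\ref{thm:exceptional} applies. Theorem~\ref{thm:few} handles the finitely many remaining lengths.

For the other parts, note that Theorem~\ref{thm:wide} and Theorems~\ref{thm:top}--\ref{thm:delay} cover all hard vectors, and that we can tell from the vector which one applies. For deleting voters we use the first claim of Theorem~\ref{thm:delay}. For adding voters we use the second, and we follow each reduction by Theorem~\ref{thm:dual}. Thus there is an increasing polynomial $R$ with this property:
\begin{quote}
$(*)$ Given a formula of length $N$ and a hard length $m\geq R(N)$, we can construct an equivalent instance with $m$ candidates in time polynomial in $m+h_m$.
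\end{quote}
If the hard lengths are dense, search $[R(N),R(N)^c]$ for a hard length with $h_m\leq R(N)^c$ and apply $(*)$. This proves part 2.

For part 3, suppose that the hard lengths are not dense. Then for each constant $c$, the condition in the definition fails for infinitely many $r$, since finitely many failures could be repaired by increasing $c$. Suppose also that SAT reduces to our problem, with outputs of length at most $N^b$ for large $N$. Take $\varepsilon$ from (S), let $c\geq3b/\varepsilon$, and for each failing $r$ put $N=\lfloor r^{c/b}\rfloor$.

A formula of length $N$ is mapped to an instance with $m,n\leq r^c$. By the choice of $r$, either $\beta^m$ is easy, or $n<h_m$, or $m<r$. The first two cases take polynomial time by Theorems~\ref{thm:easy} and~\ref{thm:exceptional}. The third takes time $2^{O(r^2\log r)}$ by Theorem~\ref{thm:few}. For large $r$, all these bounds are below $2^{N^\varepsilon}$, contradicting (S).

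Finally, suppose that the problem is in P and that $h_m\leq2^{m^{o(1)}}$ along an infinite set of hard lengths. On a formula of length $N$, apply $(*)$ with a hard length in $[R(N),R(N+1))$ that minimizes $h_m$. Use exhaustive search if there is none. This decides SAT, and takes time $2^{N^{o(1)}}$ for infinitely many $N$, again contradicting (S).
\end{proof}

\section{Compressing an Election}

We use the following result of Dell and Marx.

\begin{theorem}[\cite{DM12}]\label{thm:DM}
Let $d\geq3$ and $\varepsilon>0$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, deciding whether a $d$-uniform hypergraph on $N$ vertices has a perfect matching has no compression of size $O(N^{d-\varepsilon})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
For the upper bound, first consider deleting voters. There are at most $d+1$ nonzero positions. Record how often each candidate occupies each of them, which takes $O(m\log n)$ bits and determines the scores.

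The \emph{type} of a vote is its list of candidates in the nonzero positions. If $s>0$, there are at most $m^{s+t}\leq m^d$ types. If $s=0$, only votes that penalize $p$ are worth deleting, and they have at most $tm^{t-1}=O(m^d)$ types. Record the number of votes of each of these types, together with $m$, $p$, and $\min(q,n)$. These $O(m^d\log n)$ bits determine the answer. The same argument applies to adding voters, since adding a vote under $\alpha^m$ changes the leads just as deleting its reverse under $\beta^m$ does.

For the lower bound, take a $d$-uniform hypergraph on $N$ vertices, where we may assume that $d$ divides $N$. We first make it $d$-partite. Part $X_j$ contains a copy $v_j$ of every vertex $v$, and a set $W_j$ of $N/d$ new vertices. Order each original edge arbitrarily, and use the $j$th copy of its $j$th vertex. For every $v$, every $j$, and every $w\in W_j$, also add the \emph{filler} edge $\{w\}\cup\{v_i:i\neq j\}$.

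A perfect matching must use exactly $N$ fillers to cover the sets $W_j$. Two fillers of the same $v$ intersect, because $d\geq3$. So it uses one filler for each $v$, which leaves exactly one copy of each $v$ to the original edges. Conversely, a perfect matching of the original hypergraph uses $N/d$ copies in each part, and fillers complete it.

We now have an equivalent instance of $d$-Dimensional Matching with $\nu\leq2N$. Apply Theorem~\ref{thm:wide} to $\beta^m$, followed by Theorem~\ref{thm:dual} in the case of adding voters. This gives an equivalent election with $m=O(N)$ and $n=N^{O(1)}$. A compression of size $m^{d-\varepsilon}(\log n)^{O(1)}$ would then imply $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, by Theorem~\ref{thm:DM}.
\end{proof}

\section{\uppercase{Results and Discussion}}

Under (S), Theorem~\ref{thm:main} says exactly which polynomial-time computable families make adding or deleting unweighted voters NP-complete. For adding voters, it also says exactly which families are in P. For pure families, the easy vectors are those listed in~\cite{HHS14,HS16}.

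The difference between the two problems has a simple source. Under $(a,0,\ldots,0,-e)$ with $e>a$, a chair who deletes voters removes the vetoes of $p$ first. Once they are gone, a small difference between $a$ and $e$ matters only in an election with very many voters. A chair who adds voters cannot remove those vetoes.

Theorem~\ref{thm:compress} shows that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, Lin's NP-complete cases of unweighted voter control form a strict hierarchy. Under the same assumption, families whose arity tends to infinity, such as Borda and $\lfloor m/2\rfloor$-approval, have no compression of size polynomial in $m$ and $\log n$.

We leave two questions open. We have not determined the compression exponent for hard vectors of arity two. We also have not determined how large the delay must be to put deleting voters in P; Theorem~\ref{thm:main} leaves the range between $2^{m^{o(1)}}$ and $2^{m^3}$. The other problems in Lin's tables, namely manipulation, bribery, candidate control, and the weighted cases, are not treated here.

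\end{document}
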